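\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cG}{\mathcal G}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\BB}{\mathbb B}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\wid}{width}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Vol}{Vol}

\title[Online Trend Learning]{Online Trend Learning:\\ The Minimax Regret of Online Linear Programming under an Unknown Trend}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
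We consider Online Linear Programming (OLP) when the distribution of the orders follows a trend that the seller must learn while selling, without historical samples or predictions. We ask two questions: (i) how much regret does an unknown trend cause, and (ii) is the regret $O(n\log n)$ for linearly growing prices, as Shen conjectured? We answer the first for every convex class of trends. The minimax regret equals an explicit extremal quantity of the class, up to a factor that depends only on the number of resources. No logarithm is lost and no non-degeneracy is assumed. The regret is $\Theta(n^{2/3})$ for linear trends and $\Theta(n^{2k/(2k+1)})$ for trends of degree $k$. For a class defined by bounds on derivatives, it is sublinear exactly when the class is quasi-analytic. For the second question, we show that the conjectured algorithm has quadratic regret on the inputs for which it was proposed, that another algorithm attains $O(n\log n)$ on them, and that with larger capacities the optimal regret is $\Theta(n^{3/2})$.
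\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

In Online Linear Programming, a seller holds $b_i$ units of each of $m$ products and meets $n$ customers in turn. Customer $t$ offers a price $r_t$ for a bundle $a_t\in\mathbb R^m_+$. The seller fixes the accepted fraction $x_t$ before the next customer arrives, and may never exceed the stock. The revenue $R_n(\pi)$ of a policy $\pi$ is compared with
\[
R_n^*=\max\Big\{\sum_{t=1}^n r_tx_t:\ \sum_{t=1}^n a_tx_t\le b,\ x\in[0,1]^n\Big\},
\]
and the regret is $\E[R_n^*-R_n(\pi)]$.

The problem is well understood when early orders are a sample of late ones, as in the random order model \cite{AWY}. For i.i.d.\ inputs the regret has order $\sqrt n$ in the worst case \cite{AG,BLM} and order $\log n$ under non-degeneracy \cite{LY,Bray}. For non-stationary inputs, the general guarantees we know of take two forms. The first charges the total distance from stationarity \cite{BLM,JLZ}, which is linear in $n$ under a persistent trend. The second gives the seller outside information: estimates of all the distributions \cite{JLZ}, one sample from each \cite{FJW,XSGYJ}, or predictions of the demand volume \cite{LC}.

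Shen \cite{Shen} asked what the seller should do when the input is known to have a trend, but the trend must be learned from the orders themselves. The difficulty is that the shadow price depends on the whole horizon, so early orders must be decided while the trend is still invisible.

Our first goal is to determine the cost of this difficulty. A \emph{trend class} is a closed convex set $\cG\subset[0,1]^n$ that contains $0$ and is invariant under $g\mapsto 1-g$. Independent orders with laws $P_1,\dots,P_n$ \emph{follow} $\cG$ if
\[
(P_1(A),\dots,P_n(A))\in\cG\quad\text{for every Borel set $A$ of orders.}
\]
For example, if the customers drift between two unknown populations, $P_t=(1-\frac tn)P+\frac tnP'$, then the orders follow the class of linear paths. Define
\begin{align}
\Omega_t&=\max\Big\{\sum_{s\le n}f_s:\ f\in\cG-\cG,\ \sum_{s\le t}f_s^2\le1\Big\},\label{eq:Omega}\\
\Gamma(\cG)&=\max_{1\le t\le n}\ \max\Big\{\sum_{s\le t}g_s:\ g\in\cG,\ \sum_{s\le n}g_s\le\Omega_t\Big\}.\label{eq:Gamma}
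\end{align}
The quantity $\Omega_t$ is the largest change in total demand that $t$ observations cannot reliably detect. A group of customers of total size $\Omega_t$ may therefore lie on either side of the shadow price. The quantity $\Gamma$ counts how many of them can arrive before the seller finds out.

Let $\Delta_n(\cG)=\sup_b\inf_\pi\sup_P\E[R_n^*-R_n(\pi)]$. Here $\pi$ knows only $n$, $b$ and $\cG$, and $P$ ranges over the inputs that follow $\cG$ and satisfy the boundedness conditions of Assumption \ref{ass:main}. Our first main result is the following.

\begin{theorem}[Minimax Regret under an Unknown Trend]\label{thm:main}
There are an absolute constant $c>0$ and a constant $C_m$, depending only on $m$, such that for every $n\ge1024$ and every trend class $\cG$,
\[
c\,\Gamma(\cG)\le\Delta_n(\cG)\le C_m\,\Gamma(\cG).
\]
\end{theorem}

In Section Two we construct a forecast of total demand with error $\Omega_t$. In Section Three we turn a forecast into a dual price that lies well inside the set of nearly optimal prices. In Section Four we use this price to prove Theorem \ref{thm:main}. In Section Five we evaluate $\Gamma$ and obtain our second main result.

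\begin{theorem}[Polynomial, Seasonal and Smooth Trends]\label{thm:examples}\leavevmode
\begin{enumerate}
\item[(a)] If $\cG$ consists of the paths that are polynomials in $t$ of degree at most $k$, for a fixed $k\ge1$, then $\Delta_n(\cG)=\Theta(n^{2k/(2k+1)})$.
\item[(b)] If $\cG$ consists of the paths with period $\Lambda\le n$, then $\Delta_n(\cG)=\Theta(\sqrt n+\Lambda)$.
\item[(c)] Let $(M_k)$ be positive and log-convex with $M_0=1$. Let $\cG$ consist of the paths $g(t/n)$, where $g:[0,1]\to[0,1]$ is smooth and $|g^{(k)}|\le M_k$ for all $k$. Then $\Delta_n(\cG)=o(n)$ if $\sum_kM_{k-1}/M_k=\infty$, and $\Delta_n(\cG)=\Theta(n)$ otherwise.
\end{enumerate}
\end{theorem}

Our second goal is the conjecture that closes \cite{Shen}. It states that, under suitable regularity conditions, the trend-adaptive Algorithm 5 of that paper has regret $O(n\log n)$ when prices grow linearly with white or random walk noise. Such prices are unbounded and need a separate argument. Our third main result, Theorem \ref{thm:growth}, shows that this algorithm has regret $\Omega(n^2)$ on both test inputs of \cite{Shen}. It also gives an algorithm that attains $O(n\log n)$ if some orders are still marginal at closing time, and shows that the optimal regret is $\Theta(n^{3/2})$ if all closing orders are profitable by a fixed margin. Section Six lists open problems.

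The closest precedent for Theorem \ref{thm:main} is the work of Lyu and Cheung \cite{LC}. There a changing scalar volume, possibly a linearly growing one, multiplies outcomes with fixed means. Their lower bound, elapsed volume times relative prediction error, corresponds to constant $g$ in \eqref{eq:Gamma}. Here the whole joint law of prices and bundles may change. We also borrow three ideas. The modulus \eqref{eq:Omega} and the linear forecast come from the estimation of linear functionals \cite{Donoho}. Querying the center of a convex set, and measuring progress by the volumes of its neighborhoods, come from contextual search and low-regret cutting planes \cite{LPS,GGK}. Our lower bound uses a rare middle price, as in \cite{AG}.

\section{Trend Classes and Forecast Rate}

We write $z_t=(r_t,a_t)$ and $P(\varphi)=\int\varphi\,dP$. The Euclidean norm is $|\cdot|$ and $\BB$ is its unit ball. In Sections Two to Four and their proofs, $c$ and $C$ are positive constants that depend only on $m$.

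\begin{assumption}[Independence and Boundedness]\label{ass:main}\leavevmode\\
(a) The orders $z_t\sim P_t$ are independent.\\
(b) $r_t\in[0,1]$ and $a_t\in[0,1]^m$.\\
(c) $r_t\le a_{it}$ whenever $a_{it}>0$.
\end{assumption}

Up to a change of units, (c) says that the price per unit of any requested product is bounded, as in \cite{JLZ}. The laws may have atoms and gaps, and $b\ge0$ is arbitrary.

The paths $(P_t(A))_t$ of any input include $0$ and are invariant under $g\mapsto1-g$, so convexity is the only substantial restriction on a trend class. Since $P_t(\varphi)=\int_0^1P_t(\varphi>u)\,du$, the path $(P_t(\varphi))_t$ lies in $\cG$ for every Borel $\varphi$ with values in $[0,1]$. Constant paths lie in $\cG$ as well. Together with the Cauchy--Schwarz inequality, this gives
\begin{equation}\label{eq:basic}
n=\Omega_0\ge\dots\ge\Omega_n=\sqrt n,\qquad
\sqrt n\le\max_t\frac{t\,\Omega_t}n\le\Gamma\le\max_t\min\{t,\Omega_t\}.
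\end{equation}

Let $\mathcal A$ be the family of sets $\{(r,a):a_i>u,\ r>a^\top p\}$. Its VC dimension is $O(m)$. We use the following standard bound, which follows from symmetrization, Dudley's entropy bound for VC classes \cite{VW}, and McDiarmid's inequality. For independent orders, fixed real weights $w$ and $x\ge0$,
\begin{equation}\label{eq:VC}
\PP\Big(\sup_{A\in\mathcal A}\Big|\sum_sw_s\big(1_A(z_s)-P_s(A)\big)\Big|>(C+x)|w|\Big)\le e^{-2x^2}.
\end{equation}

\begin{proposition}[Exponential Bound for Trend Forecasts]\label{prop:forecast}
For each $0\le t\le n$ there are weights $w^t\in\mathbb R^t$, depending only on $\cG$, such that all independent orders that follow $\cG$ satisfy
\[
\PP\Big(\sup_{A\in\mathcal A}\Big|\sum_{s\le t}w^t_s1_A(z_s)-\sum_{s\le n}P_s(A)\Big|>(C+x)\Omega_t\Big)\le e^{-2x^2}.
\]
\end{proposition}

Thus one reweighting of the past forecasts total demand at all prices at once. The weights extrapolate, and some may be negative.

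\section{Online Linear Programming}

\subsection{Backgrounds}

To break ties, the seller replaces $r_t$ by $r_t-U_t/n$, with independent uniform $U_t\in[0,1]$. This lowers $R_n^*$ by at most $1$ and only understates the seller's revenue. The perturbed orders still follow $\cG$ and satisfy (a) and (c) of Assumption \ref{ass:main}. Throughout the upper bound, $r_t$ and $P_t$ refer to the perturbed orders.

Let $\mu=\sum_{t\le n}P_t$ and $\Pi=[0,1]^m$. The expected dual objective
\[
D(p)=b^\top p+\mu\big((r-a^\top p)^+\big)
\]
is convex and continuously differentiable. Fix a minimizer $p^*$ of $D$ on $\Pi$, and put
\[
G(p)=D(p)-D(p^*),\qquad K(h)=\{p\in\Pi:G(p)\le h\}.
\]
For $h>0$, the set $K(h)$ is compact and convex with nonempty interior.

A price $q$ accepts an order if $r>a^\top q$. Two prices \emph{disagree} on an order if exactly one of them accepts it. The loss from deciding by $q$ when resources are worth $p$ is
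\[
e_{q,p}(z)=(r-a^\top p)^+-(r-a^\top p)1\{r>a^\top q\}\in[0,m+1].
\]
Direct computation and the optimality of $p^*$ give
\begin{equation}\label{eq:breg}
\mu(e_{q,p})=D(p)-D(q)+\nabla D(q)^\top(q-p),\qquad \mu(e_{p^*,p})\le G(p).
\end{equation}

The forecast of $D$ at time $t$ is $\hat D_t(p)=b^\top p+\sum_{s\le t}w^t_s(r_s-a_s^\top p)^+$. It need not be convex. Let $\Lip$ denote the Lipschitz constant on $\Pi$. Since $a_i1\{r>a^\top p\}$ is an average of indicators of sets in $\mathcal A$, Proposition \ref{prop:forecast} gives
\begin{equation}\label{eq:lip}
\PP\big(\Lip(\hat D_t-D)>\sqrt m\,(C+x)\Omega_t\big)\le e^{-2x^2}.
\end{equation}

We also need a first order condition. Suppose $F$ is differentiable, $\Psi$ is convex, and $q$ minimizes $\hat F+\Psi$ on $\Pi$. Comparing $q$ with $q+s(y-q)$ as $s\downarrow0$ shows that
\begin{equation}\label{eq:foc}
\nabla F(q)^\top(q-y)\le\Psi(y)-\Psi(q)+\Lip(\hat F-F)\,|y-q|\qquad(y\in\Pi).
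\end{equation}

\subsection{Centered Dual Prices}

Without non-degeneracy there is no dual convergence theorem. The function $D$ may be flat in some directions, and a small forecast error can push the minimizer to the edge of the flat region. We add a penalty that prevents this. The penalty has one term for each possible size of the error.

\begin{definition}\label{def:center}
Let $\hat D$ be continuous on $\Pi$ and let $H>0$. For $k\ge0$, let $\hat K_k$ be the convex hull of $\{p\in\Pi:\hat D(p)\le\min_\Pi\hat D+4^kH\}$, and let $c_k$ be its centroid. Put
\[
S_k=(1-16^{-k})\hat K_k+\sum_{i\ge k}\frac{15}{16^{i+1}}\,c_i,\qquad
\Phi(p)=\sum_{k\ge0}4^k\dist(p,S_k).
\]
A \emph{centered price} of $\hat D$ at level $H$ is a minimizer of $\hat D+H\Phi$ on $\Pi$. For an integer $N\ge1$, let $\cQ(H,N)$ be the set of all centered prices at level $H$ of all functions $\hat D$ with $\Lip(\hat D-D)\le NH$.
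\end{definition}

The coefficients in $S_k$ sum to one, and $S_0\subset S_1\subset\dots\subset\Pi$. Every point of $\hat K_k$ is within $\sqrt m\,16^{-k}$ of $S_k$, and $\hat K_k=\Pi$ for large $k$. Hence $\Phi$ is finite, continuous and convex.

\begin{proposition}\label{prop:crude}
For $q\in\cQ(H,N)$ and $p\in\Pi$, we have $\mu(e_{q,p})\le C(NH+G(p))$.
\end{proposition}

This bound alone would cost $\Gamma$ each time the forecast error halves, and $\Gamma\log n$ in total. We remove the logarithm in two steps. First, a centered price does much better at levels where the sets $K(h)$ barely change. Second, they barely change at most levels.

For a convex body $A$, let $\sigma_A(u)=\max_{p\in A}u^\top p$ and $\wid_A(u)=\sigma_A(u)+\sigma_A(-u)$. We call convex bodies $A\subset A'$ \emph{$(\theta,\epsilon)$-close} if
\[
\sigma_{A'}(u)\le\sigma_A(u)+\theta\wid_{A'}(u)+\epsilon|u|\quad\text{for all }u.
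\]

\begin{proposition}[Stable Levels]\label{prop:stable}
There is $C_0=C_0(m)$ such that for every integer $N\ge1$ some $\theta\in[1/(C_0N^2),1/4]$ has the following property. Let $0<s\le m+1$ and $0<\epsilon\le(\theta s/C_0)^2$. Let $0<h\le h'$, and suppose $K(h)\subset K(h')$ are $(\theta,\epsilon)$-close. Then there is a set $W$ of orders with
\[
\mu(W)\le C_0\,\theta^{-m-1}h/s
\]
such that, whenever $h/\epsilon\le H\le\epsilon h'$ and $q\in\cQ(H,N)$:
\begin{enumerate}
\item[(a)] $\mu(e_{q,p})\le G(p)+C_0N\theta^{-1}\epsilon^{1/4}H$ for all $p\in K(H)$;
\item[(b)] $W$ contains every order on which $q$ and $p^*$ disagree and for which $\max_{p\in K(H)}|r-a^\top p|>s$.
\end{enumerate}
\end{proposition}

\begin{proposition}[Few Changes]\label{prop:count}
Let $A_1\subset\dots\subset A_J\subset\Pi$ be convex bodies, $0<\theta\le1/2$ and $\epsilon>0$. Then $\{1,\dots,J\}$ splits into at most $1+m\theta^{-m}\log(1+\sqrt m/\epsilon)$ intervals, in each of which the first and last bodies are $(\theta,\epsilon)$-close.
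\end{proposition}

It matters that the set $W$ is the same for all $H$ and $q$, and that the number of intervals does not depend on $J$.

\section{Regret Analysis for Algorithms}

\subsection{Centered Learning Algorithm}

Let $\kappa=\kappa(m)\ge1$ be the constant fixed in Section \ref{app:upper}. The constants $C$ do not depend on it. Put
\[
H_j=2^j\kappa\Gamma,\qquad \tau=\min\{t:\Omega_t\le H_0\},\qquad I_j=\{t\le n:H_{j-1}<\Omega_{t-1}\le H_j\}\quad(j\ge1).
\]
The stages $I_j$ are intervals that partition $\{1,\dots,\tau\}$, and they occur in decreasing order of $j$. The final stage is $I_0=\{\tau+1,\dots,n\}$. By \eqref{eq:basic}, $\tau\le n$ and only $O(\log n)$ stages are nonempty. Sums over stages omit the empty ones, and minimizers are chosen lexicographically.

\begin{algorithm}[ht]
\caption{Centered Learning Algorithm}\label{alg:center}
\begin{algorithmic}[1]
\State Input: $n$, $b$, $\cG$
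\State When a stage $I_j$ with $j\ge1$ begins, after $t$ orders, let $q_j$ be a centered price of $\hat D_t$ at level $H_j$.
\State After $\tau$ orders, let $q_0$ minimize on $\Pi$ the function
\[
\hat F(p)=\Big(b-\sum_{t\le\tau}a_t\tilde x_t\Big)^\top p+\sum_{t\le\tau}(w^\tau_t-1)(r_t-a_t^\top p)^+.
\]
\State For $t\in I_j$, put $\tilde x_t=1\{r_t>a_t^\top q_j\}$. Set $x_t=\tilde x_t$ if the stock permits, and $x_t=0$ otherwise.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Regret for Algorithm \ref{alg:center}]\label{thm:upper}
Under Assumption \ref{ass:main}, for every $b$ and every input that follows $\cG$, the regret of Algorithm \ref{alg:center} is at most $C_m\Gamma(\cG)$.
\end{theorem}

\subsection{Regret Analysis}

Let $\nu_j=\sum_{t\in I_j}P_t$. Measured at the price $p$, the loss before the final stage is
\[
L(p)=\sum_{j\ge1}\nu_j(e_{q_j,p}).
\]
The first step shows that the single re-solve at time $\tau$ repairs all but a specific part of this loss.

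\begin{proposition}[Regret Decomposition]\label{prop:decomp}
The regret of Algorithm \ref{alg:center} is at most $\E\max_{p\in\Pi}[L(p)-G(p)]+C\kappa\Gamma$.
\end{proposition}

The second step converts bounds under $\mu$ into bounds on early orders. This is where \eqref{eq:Gamma} enters.

\begin{proposition}[Early Exposure]\label{prop:expose}
For $j\ge1$ and bounded Borel $\varphi\ge0$,
\[
\sum_{i\ge j}\nu_i(\varphi)\le2\Gamma\Big(\|\varphi\|_\infty+\frac{\mu(\varphi)}{H_j}\Big).
\]
\end{proposition}

The third step is deterministic, and it is the core of the proof. Define
\[
\omega_j(z)=\max_{p\in K(2^{j/2}H_0)}|r-a^\top p|,\qquad
\varphi_{j,q}(z)=\omega_j(z)\,1\{q\text{ and }p^*\text{ disagree on }z\}.
\]

\begin{proposition}[Summation over Stages]\label{prop:sum}
For every integer $N\ge1$,
\[
\sum_{j\ge1}\ \sup_{q\in\cQ(H_j,N)}\nu_j(\varphi_{j,q})\le CN^C\,\Gamma .
\]
\end{proposition}

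The bound is polynomial in $N$, while the forecast errors have Gaussian tails. Hence no union bound over the stages is needed.

\subsection{Lower Bound}

\begin{theorem}\label{thm:lower}
Let $n\ge1024$. For every trend class $\cG$ there are a capacity $b_1\in[n/4,n/3]$ and two inputs that follow $\cG$, satisfy Assumption \ref{ass:main} and use only the first resource, such that every policy has regret at least $c\,\Gamma(\cG)$ on one of them. The constant $c>0$ is absolute.
\end{theorem}

Theorems \ref{thm:upper} and \ref{thm:lower} together prove Theorem \ref{thm:main}.

\section{Examples of Trends}

\subsection{Which Trends Can Be Learned}

Theorem \ref{thm:main} reduces questions about regret to questions about extrapolation. The path $(t/n)^k$, for instance, cannot be told from zero during the first $n^{2k/(2k+1)}$ periods, although it changes total demand by a constant fraction. This is the source of the rate in Theorem \ref{thm:examples}(a). Part (c) is a case of the following criterion.

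\begin{corollary}\label{cor:criterion}
Let $\mathcal H\subset C[0,1]$ be a compact convex set of $[0,1]$-valued functions that contains $0$ and is invariant under $g\mapsto1-g$. Let $\cG_n=\{(g(t/n))_t:g\in\mathcal H\}$. If any two members of $\mathcal H$ that agree near $0$ have the same integral, then $\Delta_n(\cG_n)=o(n)$. Otherwise $\Delta_n(\cG_n)=\Theta(n)$.
\end{corollary}

In particular, analytic trends ($M_k=k!$) can be learned, while the infinitely differentiable trends with $M_k=(k!)^2$ force linear regret.

\subsection{Linearly Growing Prices}

We now turn to the model of the conjecture in \cite[Section 6]{Shen}. Here constants may depend on the instance, but not on $n$.

\begin{assumption}[Linear Growth]\label{ass:growth}\leavevmode\\
(a) $r_t=\beta+\alpha t+\zeta_t$ with $\alpha>0$, $\E\zeta_t=0$ and $\E\zeta_t^2=O(t)$.\\
(b) The $a_t$ are i.i.d., independent of $(\zeta_t)$, with a bounded density on $[\underline a,\bar a]^m$, where $\underline a>0$.\\
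(c) $b=nd$ with $d>0$, and $d_i<\E a_i$ for some $i$.
\end{assumption}

This covers white noise and random walk noise. Inputs IV and V of \cite{Shen} are the cases with $m=2$, $d=(\frac14,\frac14)$, $\alpha=0.2$ and $a$ uniform on $[0.6,1.4]^2$, with these two kinds of noise. After prices are divided by $\alpha n$, the dual objective per period tends to
\[
\psi(p)=d^\top p+\int_0^1\E(x-a^\top p)^+dx=d^\top p+\tfrac12\E\big[((1-a^\top p)^+)^2\big],\qquad p\ge0.
\]
It has a unique minimizer $\bar p\ne0$ (Section \ref{app:growth}).

At the times $\lfloor\delta^k\rfloor$, with $1<\delta\le2$, Algorithm 5 of \cite{Shen} fits a least squares line to the past prices and replaces every future bundle by the average past bundle. It then uses the dual price of the resulting program with the remaining stock. The algorithm below keeps the whole empirical law of the bundles instead. It also re-solves geometrically often near the end, in the spirit of \cite{JK}.

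\begin{algorithm}[ht]
\caption{Learning Algorithm for Growing Prices}\label{alg:growth}
\begin{algorithmic}[1]
\State Input: $n$, $b$, $\underline a$. Put $\Pi=[0,1/\underline a]^m$.
\State The update times are the numbers $\lfloor n2^{-k}\rfloor$ and $n-\lfloor n2^{-k}\rfloor$, $k\ge1$, that are at least $\sqrt n$. Up to the first of them, put $\tilde x_t=0$.
\State After an update time $t$, let $q$ minimize on $\Pi$ the function
\[
\Big(b-\sum_{i\le t}a_i\tilde x_i\Big)^\top p+\sum_{s=t+1}^n\frac1t\sum_{i\le t}\Big(\frac sn-a_i^\top p\Big)^+.
\]
\State Until the next update, put $\tilde x_s=1\{s/n>a_s^\top q\}$. Set $x_s=\tilde x_s$ if the stock permits, and $x_s=0$ otherwise.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Regret for Linearly Growing Prices]\label{thm:growth}
Under Assumption \ref{ass:growth}:
\begin{enumerate}
\item[(a)] Algorithm \ref{alg:growth} has regret $O(n^{3/2})$.
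\item[(b)] If the density of $a$ is bounded away from zero on a ball whose center $a^\circ$ satisfies $a^{\circ\top}\bar p=1$, then Algorithm \ref{alg:growth} has regret $O(n\log n)$.
\item[(c)] If $\operatorname{ess\,sup}a^\top\bar p<1$, then every policy has regret $\Omega(n^{3/2})$, even if it knows the distributions.
\item[(d)] Inputs IV and V of \cite{Shen} satisfy the condition in (b), but Algorithm 5 of \cite{Shen} has regret $\Omega(n^2)$ on both.
\end{enumerate}
\end{theorem}

Algorithm \ref{alg:growth} never reads the prices. Once they are known to grow linearly, what remains to be learned is the law of the bundles. Some condition like the one in (b) is needed. If the capacities in Inputs IV and V are doubled, then $\bar p_1=\bar p_2=75/308$ and (c) applies.

\section{Open Problems}

Algorithm \ref{alg:center} needs to know $\cG$, and we do not know the cost of adapting to an unknown class. Our constant $C_m$ grows at least exponentially in $m$, and we make no claim that centered prices can be computed efficiently. It would be useful to have an efficient version with a polynomial constant. It is also natural to ask whether Theorem \ref{thm:main} survives when the noise around the trend is regenerative, as in \cite{Shen}. Finally, we have not proved a lower bound that matches Theorem \ref{thm:growth}(b).

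\appendix
\section{Appendices}

\subsection{Proof of Proposition \ref{prop:forecast}}

For $t=0$ the claim holds because $\Omega_0=n$. For $t\ge1$ and $y\in\mathbb R^t$, let
\[
v(y)=\sup\Big\{\sum_{s\le n}f_s:\ f\in\cG-\cG,\ |(f_1,\dots,f_t)-y|\le1\Big\}.
\]
The function $v$ is concave, it is finite on the unit ball, and $v(0)=\Omega_t$. Let $w$ be a supergradient at $0$. For $f\in\cG-\cG$ and a unit vector $u$, apply $v(y)\le\Omega_t+w^\top y$ at $y=(f_1,\dots,f_t)-u$. Maximizing over $u$ gives
\[
\sum_{s\le n}f_s-\sum_{s\le t}w_sf_s+|w|\le\Omega_t .
\]
The choice $f=0$ shows $|w|\le\Omega_t$. The choices $f=\pm(P_s(A))_s$ show that the bias on any set $A$ is at most $\Omega_t$. Now apply \eqref{eq:VC} with $w^t=w$. \qed

\subsection{Proof of Proposition \ref{prop:crude}}

Let $q$ be a centered price of $\hat D$, where $\Lip(\hat D-D)\le NH$. Since $\Pi$ has diameter $\sqrt m$ and the sets $K(h)$ are convex,
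\begin{equation}\label{eq:sandwich}
K(h)\subset\hat K_k\ \text{ if }4^kH\ge h+\sqrt mNH,\qquad \hat K_k\subset K(4^kH+\sqrt mNH).
\end{equation}
Let $y,y'\in\Pi$ and $\delta=|y-y'|$. If $4^k\ge G(y)/H+\sqrt mN$, then $y\in\hat K_k$, so $\dist(y,S_k)\le\sqrt m\,16^{-k}$. Therefore
\begin{equation}\label{eq:modulus}
\begin{aligned}
\Phi(y)-\Phi(y')&\le\sum_{4^k<G(y)/H+\sqrt mN}4^k\delta+\sum_{k\ge0}4^k\min\{\delta,\sqrt m\,16^{-k}\}\\
&\le C\big(N+G(y)/H\big)\sqrt\delta .
\end{aligned}
\end{equation}
Together with \eqref{eq:foc}, this gives
\begin{equation}\label{eq:grad}
\nabla D(q)^\top(q-y)\le C\big(NH+G(y)\big)|y-q|^{1/2}\qquad(y\in\Pi).
\end{equation}
Take $y=p$ and use \eqref{eq:breg}. \qed

\subsection{Proof of Proposition \ref{prop:stable}}

Let $k_0$ be the least integer with $4^{k_0}\ge3\sqrt mN$, and put
\[
\theta=\frac{15}{4(m+1)16^{k_0+1}} .
\]
Write $A=K(h)$ and $A'=K(h')$. Let $h/\epsilon\le H\le\epsilon h'$, and let $q$ be a centered price of $\hat D$ at level $H$, where $\Lip(\hat D-D)\le NH$. Let $k_1$ be the largest integer with $2\cdot4^{k_1}\le1/\epsilon$. For $C_0\ge m+1$ we have $\epsilon\le\theta^2$, so $k_1\ge k_0$. By \eqref{eq:sandwich},
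\[
A\subset K(H)\subset\hat K_{k_0}\subset\hat K_{k_1}\subset A'.
\]

\emph{Step 1: $S_{k_0}$ lies deep in $A$.} We use the classical fact that the centroid $c$ of a convex body $K\subset\mathbb R^m$ satisfies $\sigma_K(u)-u^\top c\ge\wid_K(u)/(m+1)$ \cite{BF}. For a unit vector $u$, this fact and closeness give
\[
\sigma_{A'}(u)-u^\top c_{k_0}\ge\frac{\wid_A(u)}{m+1}\ge\frac{\wid_{A'}(u)/2-2\epsilon}{m+1}.
\]
A point $y_0\in S_{k_0}$ is a convex combination of points of $A'$ and of the centroids $c_i$ with $i>k_1$. Those centroids have total weight $16^{-k_1-1}\le4\epsilon^2$, and $c_{k_0}$ has weight $4(m+1)\theta$. Hence
\[
u^\top y_0\le\sigma_{A'}(u)-2\theta\wid_{A'}(u)+C\epsilon\le\sigma_A(u)-\theta\wid_{A'}(u)+C\epsilon .
\]
Since $\wid_{A'}$ is the support function of $A'-A'$, this says that $S_{k_0}+\theta(A'-A')\subset A+C\epsilon\BB$.

\emph{Step 2: $q$ is near $S_{k_0}$.} Let $y_0$ be the point of $S_{k_0}$ nearest to $q$, and let $\rho=|q-y_0|$. Since $y_0\in S_k$ for all $k\ge k_0$,
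\[
\Phi(y_0)-\Phi(q)\le\sum_{k<k_0}4^k\rho-4^{k_0}\rho\le-2N\rho .
\]
By Step 1, some $y\in A$ has $|y-y_0|\le C\epsilon$. Then $D(y)-D(q)\le h\le\epsilon H$, and $\Phi(y)-\Phi(y_0)\le CN\sqrt\epsilon$ by \eqref{eq:modulus}. The optimality of $q$ gives
\[
0\le\frac{D(y)-D(q)}H+\Phi(y)-\Phi(q)+N|y-q|\le CN\sqrt\epsilon-N\rho .
\]
Thus $\rho\le C\sqrt\epsilon$, and
\begin{equation}\label{eq:deep}
q+\theta(A'-A')\subset A+C\sqrt\epsilon\,\BB .
\end{equation}

\emph{Step 3: part (a).} Let $p\in K(H)$. By \eqref{eq:deep}, $q$ is within $C\sqrt\epsilon$ of $A$. A second use of \eqref{eq:deep} gives $v\in A$ with $|q+\theta(q-p)-v|\le C\sqrt\epsilon$. The point $y=(v+\theta p)/(1+\theta)$ lies in $K(H)$ and within $C\sqrt\epsilon$ of $q$. By \eqref{eq:grad} and the convexity of $D$,
\[
\theta\,\nabla D(q)^\top(q-p)=(1+\theta)\nabla D(q)^\top(q-y)+\nabla D(q)^\top(v-q)\le CNH\epsilon^{1/4}+\epsilon H .
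\]
Now (a) follows from \eqref{eq:breg}.

\emph{Step 4: part (b).} For an order $z=(r,a)$, write $\lambda=\wid_{A'}(a)$. Define
\[
W=\Big\{z:\ \lambda\ge s/2\ \text{ and }\ \max_{y\in A}e_{p^*,y}(z)\ge\theta\lambda/2\Big\}.
\]
This set does not depend on $H$ or $q$. Let $z$ be as in (b). If $C_0$ is large, \eqref{eq:deep} gives
\begin{equation}\label{eq:deepa}
\pm a^\top q\le\sigma_A(\pm a)-\theta\lambda+\theta s/4 .
\end{equation}
The price $r$ lies between $a^\top q$ and $a^\top p^*$, so it is within $\theta s/4$ of the interval $a^\top A'$. Hence $s<\lambda+\theta s/4$, and $\lambda\ge s/2$. Suppose $a^\top p^*<r\le a^\top q$. Then $e_{p^*,y}(z)=(a^\top y-r)^+$, and its maximum on $A$ is at least $\theta\lambda/2$ by \eqref{eq:deepa}. The case $a^\top q<r\le a^\top p^*$ uses the other sign. So $z\in W$.

It remains to bound $\mu(W)$. For $z\in W$, shrink $A$ by the factor $\theta/4$ toward a maximizer of $y\mapsto e_{p^*,y}(z)$. On this copy of $A$ we have $e_{p^*,y}(z)\ge\theta\lambda/4\ge\theta s/8$. So the average of $e_{p^*,y}(z)$ over $y\in A$ is at least $(\theta/4)^{m+1}s/2$. On the other hand, $\mu(e_{p^*,y})\le h$ for every $y\in A$ by \eqref{eq:breg}. Fubini's theorem gives $\mu(W)\le2(4/\theta)^{m+1}h/s$. \qed

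\subsection{Proof of Proposition \ref{prop:count}}

Suppose $A\subset A'$ are not $(\theta,\epsilon)$-close. Then some unit vector $u$ satisfies
\[
\sigma_{A'}(u)-\sigma_A(u)>\theta\,(\wid_{A'}(u)+2\epsilon).
\]
Shrink $A'+\epsilon\BB$ by the factor $\theta$ toward a point where $u^\top p$ is largest. The resulting copy is disjoint from $A+\epsilon\BB$, so
\[
\Vol(A+\epsilon\BB)\le(1-\theta^m)\Vol(A'+\epsilon\BB).
\]
Scan the indices in increasing order. Start a new interval whenever the first body of the current interval and the present body are not close. All the volumes $\Vol(A_j+\epsilon\BB)$ lie between $\Vol(\epsilon\BB)$ and $\Vol((\sqrt m+\epsilon)\BB)$. So this happens at most $m\theta^{-m}\log(1+\sqrt m/\epsilon)$ times. \qed

\subsection{Proof of Proposition \ref{prop:decomp}}

Call an order blocked if $\tilde x_t=1$ and $x_t=0$. Assign it to a resource $i$ that it would exceed, so that $r_t\le a_{it}$. If some order is assigned to $i$, then more than $b_i-1$ units of $i$ are sold. Hence the orders assigned to $i$ have total price at most $(\sum_ta_{it}\tilde x_t-b_i)^++1$. Summing over $i$ gives
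\begin{equation}\label{eq:block}
R_n(\pi)\ge\min_{p\in\Pi}\Big[b^\top p+\sum_{t\le n}(r_t-a_t^\top p)\tilde x_t\Big]-m .
\end{equation}

Let $F=D-L$, that is,
\[
F(p)=b^\top p+\sum_{j\ge1}\nu_j\big((r-a^\top p)1\{r>a^\top q_j\}\big)+\nu_0\big((r-a^\top p)^+\big).
\]
In the bracket of \eqref{eq:block}, replace each $z_t\tilde x_t$ by its conditional mean given the earlier orders. The differences form a martingale with bounded increments, so the largest change over $p\in\Pi$ has expectation at most $C\sqrt n$. The bracket becomes
\[
F(p)-\nu_0(e_{q_0,p})=F(q_0)+\nabla F(q_0)^\top(p-q_0)\ge\min_\Pi F-\sqrt m\,\Lip(\hat F-F),
\]
where we used \eqref{eq:foc}.

Up to an additive constant, $\hat F-F$ is a signed sum of three terms. They are $\hat D_\tau-D$, the centered version of $\sum_{t\le\tau}(r_t-a_t^\top p)^+$, and a linear function whose coefficients come from the same martingale at time $\tau$. By \eqref{eq:lip} and \eqref{eq:VC},
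\[
\E\Lip(\hat F-F)\le C(\Omega_\tau+\sqrt n)\le C\kappa\Gamma .
\]
Finally, weak duality gives $\E R_n^*\le D(p^*)+1$, and $D(p^*)-\min_\Pi F=\max_\Pi(L-G)$. \qed

\subsection{Proof of Proposition \ref{prop:expose}}

We may assume $\|\varphi\|_\infty=1$, so that $g=(P_s(\varphi))_s\in\cG$. If the union of the stages $i\ge j$ is not empty, it equals $\{1,\dots,t+1\}$ for some $t$ with $\Omega_t>H_j/2$. The path $g/\max\{1,\mu(\varphi)/\Omega_t\}$ is feasible in \eqref{eq:Gamma}. Hence $\sum_{s\le t}g_s\le\Gamma+2\Gamma\mu(\varphi)/H_j$. Also $g_{t+1}\le1\le\Gamma$. \qed

\subsection{Proof of Proposition \ref{prop:sum}}

Let $J$ be the largest index of a nonempty stage. Choose any $q_j\in\cQ(H_j,N)$ for $1\le j\le J$, and write $\varphi_j=\varphi_{j,q_j}$. Let $\theta$ be as in Proposition \ref{prop:stable}. For integers $M\ge0$, put
\[
s_M=(m+1)2^{-M-1},\qquad \ell_M=\lceil C_1(M+1+\log N)\rceil,\qquad\epsilon_M=2^{-\ell_M}.
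\]
Choose $C_1=C_1(m)$ so large that
\[
\epsilon_M\le(\theta s_M/C_0)^2,\qquad C_0\theta^{-m-1}\epsilon_M\le s_M,\qquad C_0N\theta^{-1}\epsilon_M^{1/4}\le2^{-M}.
\]

Apply Proposition \ref{prop:count} to the bodies $K(H_j)$ with parameters $(\theta,\epsilon_M)$, and call the resulting intervals $M$-blocks. Call $j$ \emph{$M$-regular} if it is at distance at least $\ell_M$ from both ends of its $M$-block $[i,i']$. In that case Proposition \ref{prop:stable} applies with $h=H_i$, $h'=H_{i'}$, $H=H_j$ and $s=s_M$. Let $n_M$ be the number of $M$-blocks plus the number of indices that are not $M$-regular. Then $n_M\le C\theta^{-m}\ell_M^2$, so
\begin{equation}\label{eq:nM}
\sum_{M\ge0}2^{-M}n_M\le CN^C .
\end{equation}

\emph{Step 1: the integrals under $\mu$.} Let $v_0,\dots,v_m$ be the vertices of a simplex of largest volume in $K(2^{j/2}H_0)$. Every point of this body has barycentric coordinates in $[-1,1]$, so $\omega_j\le\sum_k|r-a^\top v_k|$. On an order where $q_j$ and $p^*$ disagree, $|r-a^\top v|=e_{q_j,v}+e_{p^*,v}$. By \eqref{eq:breg},
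\[
\mu(\varphi_j)\le\sum_{k=0}^m\big[\mu(e_{q_j,v_k})+G(v_k)\big],\qquad\text{where }G(v_k)\le2^{-j/2}H_j .
\]
Proposition \ref{prop:crude} gives $\mu(\varphi_j)/H_j\le CN$ for all $j$. If $j$ is $M$-regular, Proposition \ref{prop:stable}(a) gives $\mu(\varphi_j)/H_j\le C(2^{-j/2}+2^{-M})$.

Let $M(j)$ be the least $M$ for which $j$ is not $M$-regular. It exists because $\ell_M\to\infty$. Use the first bound if $M(j)=0$, and the second with $M=M(j)-1$ otherwise. By \eqref{eq:nM},
\begin{equation}\label{eq:musum}
\sum_j\frac{\mu(\varphi_j)}{H_j}\le C\sum_j\big(2^{-j/2}+N2^{-M(j)}\big)\le CN^C .
\end{equation}

\emph{Step 2: the integrals under $\nu_j$.} Since $\omega_j\le m+1$, we can write $\varphi_j=\sum_{M\ge0}\varphi_j^M$ with $\varphi_j^M=\varphi_j1\{s_M<\omega_j\le2s_M\}$. If $j$ is not $M$-regular, we use Proposition \ref{prop:expose} directly:
\[
\nu_j(\varphi_j^M)\le4\Gamma s_M+2\Gamma\mu(\varphi_j^M)/H_j .
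\]

The $M$-regular indices of one block $[i,i']$ are treated together. By Proposition \ref{prop:stable}(b), they all satisfy $\varphi_j^M\le2s_M1_W$ for a single set $W$, and $\mu(W)\le H_i/\epsilon_M=H_{i+\ell_M}$. They are all at least $i+\ell_M$. By Proposition \ref{prop:expose}, their total contribution is at most
\[
2s_M\sum_{j\ge i+\ell_M}\nu_j(W)\le8\Gamma s_M .
\]
Summing over blocks, indices and $M$, and using \eqref{eq:nM} and \eqref{eq:musum}, we obtain
\[
\sum_j\nu_j(\varphi_j)\le8\Gamma\sum_Ms_Mn_M+2\Gamma\sum_j\frac{\mu(\varphi_j)}{H_j}\le CN^C\Gamma .
\]
The prices $q_j\in\cQ(H_j,N)$ were arbitrary, so the proposition follows. \qed

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

Now let $q_j$ be the prices of the algorithm. Let $N_j$ be the least positive integer such that the forecast used in stage $j$ satisfies $\Lip(\hat D_t-D)\le N_jH_j$. Then $q_j\in\cQ(H_j,N_j)$. Since $\Omega_t\le H_j$, \eqref{eq:lip} gives $\PP(N_j=N)\le Ce^{-cN^2}$.

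Put $X_j=\nu_j(\varphi_{j,q_j})$. The suprema in Proposition \ref{prop:sum} are deterministic, so
\[
\E\sum_{j\ge1}X_j\le\sum_{N\ge1}Ce^{-cN^2}\cdot CN^C\Gamma\le C\Gamma .
\]

Fix $p\in\Pi$. If $G(p)\le2^{j/2}H_0$, then $e_{q_j,p}\le e_{p^*,p}+\varphi_{j,q_j}$. By Proposition \ref{prop:expose} and \eqref{eq:breg},
\[
\sum_{j\ge1}\nu_j(e_{p^*,p})\le C\Gamma\big(1+G(p)/H_0\big).
\]
If instead $G(p)>2^{j/2}H_0$, then Propositions \ref{prop:expose} and \ref{prop:crude} give
\[
\nu_j(e_{q_j,p})\le C\Gamma\big(N_j+G(p)/H_j\big)\le C\Gamma\,2^{-j/4}\big(N_j^2+G(p)/H_0\big).
\]
Here we used $N_j\le2^{-j/4}N_j^2+2^{j/4}$ and $2^{j/4}\le2^{-j/4}G(p)/H_0$. Since $H_0=\kappa\Gamma$, we get for all $p\in\Pi$ at once
\[
L(p)\le\sum_{j\ge1}X_j+C\Gamma\Big(1+\sum_{j\ge1}2^{-j/4}N_j^2\Big)+\frac{C_2}\kappa\,G(p),
\]
where $C_2$ depends only on $m$. Fix $\kappa=\max\{1,C_2\}$. Then $\E\max_\Pi(L-G)\le C\Gamma$, and Proposition \ref{prop:decomp} completes the proof. \qed

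\subsection{Proof of Theorem \ref{thm:lower}}

We first choose $t$, $f\in\cG-\cG$ and $g\in\cG$ such that, with $\Omega=\sum_{s\le n}f_s$ and $\gamma=\sum_{s\le t}g_s$,
\begin{equation}\label{eq:choice}
\sum_{s\le t}f_s^2\le1,\qquad\sum_{s\le n}g_s\le\Omega,\qquad\Omega\ge32\sqrt n,\qquad\gamma\ge\max\Big\{\frac n\Omega,\frac\Gamma{1500}\Big\}.
\end{equation}
If $\Gamma\ge32\sqrt n$, take the maximizers in \eqref{eq:Gamma} and \eqref{eq:Omega}, for which $\Omega\ge\gamma=\Gamma$. Otherwise take $t=\lfloor n/1024\rfloor$ and $f=g\equiv t^{-1/2}$.

Every order asks for one unit of the first resource. Under $P^\pm_s$, the price is $1$ (high) with probability $\frac14\pm\frac{f_s}8$, it is $\frac12$ (middle) with probability $\frac{g_s}8$, and it is $0$ otherwise. This law is a mixture, with weights $\frac12,\frac18,\frac38$, of a two-point law with path $\frac12\pm\frac f4$, a two-point law with path $g$, and a point mass. Writing $f=g'-g''$ with $g',g''\in\cG$ shows that $\frac{1\pm f}2\in\cG$, and hence $\frac12\pm\frac f4\in\cG$. So both inputs follow $\cG$. Take $b_1=n/4+\Omega/16$.

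Let $Z_1$ and $Z_2$ be the total numbers of high and middle orders. Let $Y$ be the number of middle orders up to time $t$, and let $X$ be the amount of them that the policy accepts. On every path,
\[
R_n^*-R_n(\pi)\ge\frac X2-(b_1-Z_1)^+,\qquad R_n^*-R_n(\pi)\ge\frac{Y-X}2-(Z_1+Z_2-b_1)^+ .
\]
The first holds because $R_n^*\ge\min\{b_1,Z_1\}$ and $R_n(\pi)\le b_1-X/2$. The second follows by comparing both revenues with $Z_1+Z_2/2$.

We have $\E^+Z_1=b_1+\Omega/16$ and $\E^-(Z_1+Z_2)\le b_1-\Omega/16$. By Hoeffding's inequality and \eqref{eq:choice}, both $\E^+(b_1-Z_1)^+$ and $\E^-(Z_1+Z_2-b_1)^+$ are at most
\[
\int_{\Omega/16}^\infty e^{-2y^2/n}dy\le\frac{4n}\Omega e^{-\Omega^2/(128n)}\le4e^{-8}\gamma .
\]

Condition on the times of the middle orders up to $t$, which have the same law under both inputs. The other orders up to $t$ are then independent. Order $s$ is high with a probability in $[\frac18,\frac37]$, and this probability differs by at most $2|f_s|/7$ between the inputs. The Kullback--Leibler divergence is therefore at most $\frac{64}7\cdot\frac4{49}\sum_{s\le t}f_s^2\le\frac34$. By Pinsker's inequality the total variation distance is at most $\frac23$. Since $0\le X\le Y$,
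\[
\E^+X+\E^-(Y-X)\ge\frac{\E Y}3=\frac\gamma{24}.
\]
The two regrets thus sum to at least $\gamma/48-8e^{-8}\gamma\ge\gamma/60$. \qed

\subsection{Proofs of Corollary \ref{cor:criterion} and Theorem \ref{thm:examples}}

By Theorem \ref{thm:main} it suffices to estimate $\Gamma$. We use \eqref{eq:basic} throughout.

\emph{Corollary \ref{cor:criterion}.} Suppose some $f\in\mathcal H-\mathcal H$ vanishes on $[0,x]$, $x>0$, and has positive integral. Then $\Omega_{\lfloor xn\rfloor}\ge n\int f-o(n)$, so $\Gamma$ has order $n$.

Now suppose there is no such $f$, and fix $x>0$. If $\Omega_{\lfloor xn\rfloor}\ge\delta n$ for some $\delta>0$ and infinitely many $n$, then by compactness the maximizers have a uniform limit point $f\in\mathcal H-\mathcal H$. It satisfies $\int_0^xf^2=0$ and $\int_0^1f\ge\delta$, a contradiction. So $\Gamma\le xn+\Omega_{\lfloor xn\rfloor}=xn+o(n)$ for every $x>0$.

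\emph{Part (a).} Let $\rho\in\{1,2\}$ and $t>k$. The expressions $(t^{-1}\sum_{s\le t}|Q(s/t)|^\rho)^{1/\rho}$ are norms on the polynomials $Q$ of degree at most $k$, and they converge to the $L^\rho[0,1]$ norm as $t\to\infty$. So they are equivalent to the largest absolute coefficient, uniformly in $t$.

The case $\rho=2$ gives $\Omega_t\le C_kn(n/t)^kt^{-1/2}$. The case $\rho=1$, $t=n$ gives $\max_sg_s\le C_kn^{-1}\sum_sg_s$ for $g\in\cG$. Hence
\[
\Gamma\le k+\max_t\min\{t,\ C_kn^kt^{1/2-k}\}=O(n^{2k/(2k+1)}).
\]
Conversely, $f_s=(s/n)^k$ is feasible in \eqref{eq:Omega} for $t=\lfloor n^{2k/(2k+1)}\rfloor$. So $\Omega_t\ge n/(k+1)$ and $\Gamma\ge t/(k+1)$.

\emph{Part (b).} For $t\ge\Lambda$, counting full periods and using Cauchy--Schwarz gives $\Omega_t\le3n/\sqrt t$ and $\sum_{s\le t}g_s\le4(t/n)\sum_{s\le n}g_s$. So $\Gamma\le\Lambda+12\sqrt n$. Conversely, let $f$ be the indicator of the last $\lceil\Lambda/2\rceil$ times in each period. It shows that $\Omega_{\lfloor\Lambda/2\rfloor}\ge n/4$, so $\Gamma\ge\max\{\sqrt n,\lfloor\Lambda/2\rfloor/4\}$.

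\emph{Part (c).} The class of functions is compact by the Arzel\`a--Ascoli theorem. Suppose the series diverges. The Denjoy--Carleman theorem \cite[Theorem 1.3.8]{Hor} then says that a function with $|f^{(k)}|\le2M_k$ for all $k$ that vanishes near $0$ is identically zero.

Suppose the series converges. Put $\lambda_k=2M_{k-1}/M_k$ for $k\ge1$ and $\lambda_0=\max\{1,\lambda_1\}$. By \cite[Theorem 1.3.5]{Hor}, the convolution of the uniform densities on the intervals $[0,\lambda_k]$ is a smooth, compactly supported density $u$ with $|u^{(k)}|\le2^k/(\lambda_0\cdots\lambda_k)\le M_k$. Translate $u$ so that its support begins at $1/2$. It then belongs to the class, vanishes near $0$, and has positive integral on $[0,1]$. In both cases Corollary \ref{cor:criterion} applies. \qed

\subsection{Proof of Theorem \ref{thm:growth}}\label{app:growth}

Here $\Pi=[0,1/\underline a]^m$. Any minimizer $\bar p$ of $\psi$ is nonzero, because $\partial_i\psi(0)<0$ for some $i$. Also $\PP(a^\top\bar p<1)>0$, since otherwise $\nabla\psi(\bar p)=d>0$. So $\bar p\in\Pi$, and the continuous Hessian $\E[aa^\top1\{a^\top p<1\}]$ is positive definite at $\bar p$. Hence $\bar p$ is unique, and $\psi(p)-\psi(\bar p)\ge c|p-\bar p|^2$ on $\Pi$.

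Let $\tilde D(p)=b^\top p+\sum_t(t/n-a_t^\top p)^+$. By comparison of monotone sums with integrals, $\E\tilde D$ and its gradient are within $O(1)$ of $n\psi$ and $n\nabla\psi$.

\emph{Step 1: the benchmark.} Let $U=\alpha n\,b^\top\bar p+\sum_t(r_t-\alpha n\,a_t^\top\bar p)^+$. Every feasible $x$ satisfies
\begin{equation}\label{eq:U}
U-\sum_tr_tx_t\ge\sum_t(r_t-\alpha n\,a_t^\top\bar p)^+(1-x_t)+\alpha n\,\bar p^\top\Big(b-\sum_ta_tx_t\Big)\ge0 .
\end{equation}
We claim that
\begin{equation}\label{eq:bench}
\alpha n^2\psi(\bar p)-O(n)\le\E R_n^*\le\E U\le\alpha n^2\psi(\bar p)+O(n).
\end{equation}

Write $r_t/(\alpha n)=t/n+\eta_t$, where $|\E\eta_t|$ and $\E\eta_t^2$ are $O(1/n)$. Since $a^\top\bar p$ has a bounded density, $x\mapsto\E(x-a^\top\bar p)^+$ has a bounded Lipschitz derivative. A Taylor expansion gives the last inequality.

For the first inequality, $\min_\Pi\tilde D$ is the offline value for the prices $t/n$. By the quadratic growth of $\psi$, it is at least $\tilde D(\bar p)-C\Lip(\tilde D-n\psi)^2/n$. By \eqref{eq:VC}, its expectation is at least $n\psi(\bar p)-O(1)$. Decisions that are independent of $\zeta$ earn $\alpha n\,\E\sum_t(t/n)x_t+O(n)$ in expectation, and \eqref{eq:bench} follows.

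The decisions of Algorithm \ref{alg:growth} are also independent of $\zeta$. So for (a) and (b) we may take the prices to be $t/n$. We must show that the expected revenue falls short of $n\psi(\bar p)$ by $O(\sqrt n)$ and $O(\log n)$, respectively.

\emph{Step 2: the early orders.} Fix $k\ge1$ and a ball around $\bar p$ on which $a^\top p>2^{-k}$ for all $a\in[\underline a,\bar a]^m$. Let $t_0=\lfloor n2^{-k}\rfloor$. Consider an update time $t<t_0$ up to which nothing has been accepted. The function $b^\top p+\sum_{s>t}\E(s/n-a^\top p)^+$ is convex and equals $n\psi+O(1)$ on the part of the ball in $\Pi$. By \eqref{eq:VC}, its forecast has Lipschitz error $o(n)$ with probability $1-o(n^{-2})$. In that event the new price lies in the ball, and it rejects all orders up to $t_0$. At a cost of $o(1)$, we may therefore analyze the version of the algorithm that rejects everything up to $t_0$.

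\emph{Step 3: part (a).} Let $t_0<\dots<t_J=n$ be the remaining update times, with prices $q_j$, and put $T_j=n-t_j$. Define
\[
F_j(p)=b^\top p+\sum_{t\le t_j}(t/n-a_t^\top p)\tilde x_t+\sum_{t>t_j}\E(t/n-a^\top p)^+,\qquad V_j=\min_\Pi F_j .
\]
As in \eqref{eq:block}, the revenue is at least $V_J-O(1)$. The convex function $F_0$ equals $\E\tilde D$ near $\bar p$, so its tangent plane at $\bar p$ shows that $V_0\ge n\psi(\bar p)-O(1)$.

Let $Y_j(p)$ be $\sum_{t_j<t\le t_{j+1}}(t/n-a_t^\top p)\tilde x_t$ minus its conditional mean at time $t_j$. Let $B_j(p)=\sum_{t>t_{j+1}}\E_a\,e_{q_j,p}(t/n,a)\ge0$. Then
\[
F_{j+1}(p)=F_j(q_j)+\nabla F_j(q_j)^\top(p-q_j)+B_j(p)+Y_j(p).
\]
Let $\xi_j$ be the sum of $1$, $|\nabla Y_j|$ and the Lipschitz error of the forecast of $F_j$. Since $t_j\ge cn$, \eqref{eq:VC} gives $\E\xi_j^2\le CT_j$ for $j<J$. By \eqref{eq:foc},
\begin{equation}\label{eq:step}
F_{j+1}(p)-F_{j+1}(q_j)\ge B_j(p)-\xi_j|p-q_j| .
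\end{equation}
Moreover $\E F_{j+1}(q_j)=\E F_j(q_j)\ge\E V_j$. Hence $\E V_j-\E V_{j+1}\le C\sqrt{T_j}$. These terms sum to $O(\sqrt n)$, which proves (a).

\emph{Step 4: part (b).} Let $O$ be the ball in (b). For $(x,p)$ near $(1,\bar p)$, the Hessian in $p$ of $\int_O(x-a^\top p)^+da$ is the surface integral
\[
|p|^{-1}\int_{O\cap\{a^\top p=x\}}aa^\top\,dS .
\]
It is uniformly positive definite, since the hyperplane passes near the center of $O$ and stays away from the origin. By convexity and the boundedness of $\Pi$, there is a neighborhood $\mathcal N$ of $\bar p$ such that $\E_a\,e_{q,p}(x,a)\ge c|p-q|^2$ for $q\in\mathcal N$, $p\in\Pi$ and $x$ near $1$.

For $j\le J-2$ we have $T_{j+1}\ge T_j/3$. So if $q_j\in\mathcal N$, then $B_j(p)\ge cT_j|p-q_j|^2$. We also have $F_{j+1}(q_{j+1})-F_{j+1}(q_j)\le\xi_{j+1}|q_{j+1}-q_j|$, by the choice of $q_{j+1}$. For $q_j\in\mathcal N$, \eqref{eq:step} therefore gives
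\[
F_{j+1}(q_j)-V_{j+1}\le C\xi_j^2/T_j,\qquad|q_{j+1}-q_j|\le C(\xi_j+\xi_{j+1})/T_j .
\]
In the same way, $F_0(p)-F_0(\bar p)\ge cn|p-\bar p|^2-C|p-\bar p|$ gives $|q_0-\bar p|\le C\xi_0/T_0$.

If $q_j\notin\mathcal N$, then summing the moves up to the first exit gives $\sum_{i\le j}\xi_i/T_i\ge c$. This sum has $L^2$ norm at most $CT_j^{-1/2}$, so $\PP(q_j\notin\mathcal N)\le C/T_j$. By Cauchy--Schwarz,
\[
\E V_j-\E V_{j+1}\le C\,\E\xi_j^2/T_j+C\,\E\big[\xi_j1\{q_j\notin\mathcal N\}\big]\le C .
\]
The last stage has length one and $J=O(\log n)$, which proves (b).

\emph{Step 5: part (c).} Suppose $a^\top\bar p\le1-2\delta$ almost surely, with $\delta>0$. Call $t$ late if $t>(1-\delta)n$. Let $Z=\sum_{t\text{ late}}a_t^\top\bar p$, and let $Z'$ be the value at the price $\bar p$ of the stock just before the late orders. Then $Z'$ is independent of $Z$, so $\E|Z-Z'|\ge c\sqrt n$ by the central limit theorem. On every path,
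\[
|Z-Z'|\le\sum_{t\text{ late}}(1-x_t)+\bar p^\top\Big(b-\sum_ta_tx_t\Big).
\]
A late order has $r_t-\alpha n\,a_t^\top\bar p\ge\delta\alpha n/2$ unless $|\beta+\zeta_t|>\delta\alpha n/2$. By Chebyshev's inequality, the expected number of exceptions is $O(1)$. So \eqref{eq:U} gives $\E[U-R_n(\pi)]\ge cn^{3/2}$, and \eqref{eq:bench} proves (c).

\emph{Step 6: part (d).} By symmetry $\bar p=(y/2,y/2)$, where $y$ solves $\E[S(1-yS)^+]=1/4$ and $S$ is the mean of the two coordinates of $a$. We have $\E S=1$ and $\E S^2=77/75$, so the left side equals
\[
1-\tfrac{77}{75}y+\E[S(yS-1)^+].
\]
At $y=0.73$ this exceeds $1/4$. At $y=0.732$ it is at most $0.2485+1.4\cdot0.025\cdot\PP(S>1.36)<1/4$, because $\PP(S>1.36)=0.005$. So $0.73<y<0.732$. The point $a^\circ=(1/y,1/y)$ is interior to $[0.6,1.4]^2$, which verifies the condition in (b).

Now run Algorithm 5 of \cite{Shen}, and fix $t\in[0.735n,0.74n]$. The price $q$ in force was computed at a time in $[t/3,t]$. By Chebyshev's inequality, the following hold with probability $1-o(1)$, uniformly in $t$: the average past bundle is $(1,1)+o(1)$, the fitted price of each order $s\le n$ is $\alpha s+o(n)$, and $r_t=\alpha t+o(n)$.

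The program solved by the algorithm can then accept at most $(\frac14+o(1))n$ of its simulated orders. So some simulated order with index at least $0.745n$ is not fully accepted. Complementary slackness gives $q_1+q_2\ge0.744\,\alpha n$. If $a_t\in[0.999,1.001]^2$, which has constant probability, then
\[
a_t^\top q\ge0.743\,\alpha n>r_t,\qquad r_t-\alpha n\,a_t^\top\bar p\ge0.001\,\alpha n .
\]
The order is rejected and contributes at least $0.001\,\alpha n$ to \eqref{eq:U}. Summing over $t$ and using \eqref{eq:bench} gives regret $\Omega(n^2)$. \qed

\begin{thebibliography}{99}
\bibitem{AWY} S. Agrawal, Z. Wang and Y. Ye. A dynamic near-optimal algorithm for online linear programming. \emph{Operations Research} 62, 2014.
\bibitem{AG} A. Arlotto and I. Gurvich. Uniformly bounded regret in the multisecretary problem. \emph{Stochastic Systems} 9, 2019.
\bibitem{BLM} S. Balseiro, H. Lu and V. Mirrokni. The best of many worlds: dual mirror descent for online allocation problems. \emph{Operations Research} 71, 2023.
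\bibitem{BF} T. Bonnesen and W. Fenchel. \emph{Theorie der konvexen K\"orper}. Springer, 1934.
\bibitem{Bray} R. Bray. Logarithmic regret in multisecretary and online linear programs with continuous valuations. arXiv:1912.08917.
\bibitem{Donoho} D. Donoho. Statistical estimation and optimal recovery. \emph{Annals of Statistics} 22, 1994.
\bibitem{FJW} Y. Feng, J. Jiang and Y. Wang. Non-stationary online resource allocation: learning from a single sample. arXiv:2602.18114.
\bibitem{GGK} S. Gollapudi, G. Guruganesh, K. Kollias, P. Manurangsi, R. Paes Leme and J. Schneider. Contextual recommendations and low-regret cutting-plane algorithms. arXiv:2106.04819.
\bibitem{Hor} L. H\"ormander. \emph{The Analysis of Linear Partial Differential Operators I}. Springer, 1983.
\bibitem{JK} S. Jasin and S. Kumar. A re-solving heuristic with bounded revenue loss for network revenue management with customer choice. \emph{Mathematics of Operations Research} 37, 2012.
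\bibitem{JLZ} J. Jiang, X. Li and J. Zhang. Online stochastic optimization with Wasserstein based non-stationarity. arXiv:2012.06961.
\bibitem{LY} X. Li and Y. Ye. Online linear programming: dual convergence, new algorithms, and regret bounds. \emph{Operations Research} 70, 2022.
\bibitem{LPS} A. Liu, R. Paes Leme and J. Schneider. Optimal contextual pricing and extensions. \emph{SODA}, 2021.
\bibitem{LC} L. Lyu and W. C. Cheung. Online resource allocation: bandits feedback and advice on time-varying demands. arXiv:2302.04182.
\bibitem{Shen} O. Shen. Online regenerative learning. arXiv:2209.08657.
\bibitem{VW} A. van der Vaart and J. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem{XSGYJ} H. Xu, O. Shen, P. Glynn, Y. Ye and P. Jaillet. A single-sample polylogarithmic regret bound for nonstationary online linear programming. arXiv:2603.14673.
\end{thebibliography}

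\end{document}
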